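# The Single-Neuron Convex Hull, Revisited: An Elementary Proof from Two Faces of the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Tjandraatmadja, Anderson, Huchette, Ma, Patel and Vielma that describes the convex hull of a ReLU neuron over a box. Earlier proofs pass through the Lovász extension, or through a lifted formulation and linear programming duality. We instead observe that each inequality in the description is visibly valid and is tight on two faces of the box, and that sorting the coordinates of any point places it on a segment joining two such faces. Counting the possible sorted orders then gives both sharp bounds on the number of inequalities. The argument proves the full theorem and invokes no outside result.

## 1 Introduction

Certifying that a trained neural network is robust requires bounding its output over a set of inputs. Many verifiers do so by replacing each neuron with a convex relaxation. The usual choice is the $\Delta$-relaxation of the univariate ReLU [6], whose limitations were documented by Salman et al. [11]. Building on Anderson et al. [2, 3], Tjandraatmadja et al. [13] obtained a stronger relaxation by treating the ReLU together with the affine map that feeds it. Their main theorem lists linear inequalities that describe the convex hull of such a neuron over a box, and gives sharp bounds on the length of the list.

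The inequalities are simple, but both proofs in [13] derive them from more general convexification theorems, and both need further outside results for the count. In this paper we prove the theorem directly. Our contributions are the following.

1. We prove the convex hull description from one affine identity and one convex combination of two points.
2. We derive the lower and upper bounds on the number of inequalities together, by applying Lubell's counting method [8] to the same orderings that produce the convex combination.
3. We obtain the correctness of the sorting-based separation routine of [13] as an immediate consequence.

The statements are those of [13]. What we contribute is the proof, and Section 3 credits the earlier ideas that it uses.

## 2 Convex hulls via envelopes and projection

Let $f$ be affine and let $g=\max\{0,f\}$. Since $g$ is convex, the lower boundary of the convex hull of its graph is the graph itself. The task is to find the upper boundary.

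### 2.1 The existing proofs and their prerequisites

The first proof in [13] follows Tawarmalani et al. [12]. After normalization, $-g$ is submodular on the vertices of the cube, and its convex envelope is identified with the Lovász extension [7]. This yields one interpolating function for each of the $n!$ simplices of the Kuhn triangulation. A further lemma computes these functions and merges duplicates.

The second proof starts from the theorem of [2] that a certain lifted formulation projects onto the hull. It rewrites the upper boundary as the value of a linear program, takes the dual, and solves the resulting fractional knapsack problem.

For the number of inequalities, both proofs use Menger's theorem for the lower bound. For the upper bound they refer to an adaptation of O'Neil's proof [10] on hyperplane cuts of the cube.

More recently, Carrasco and Muñoz [5] proved a recursive envelope formula that also covers S-shaped activations. For convex activations it recovers the formula of [12]. Its proof is an induction on the dimension that establishes concavity across several regions.

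### 2.2 Our approach: Interpolating between two faces

An affine function $r$ lies above $g$ exactly when $r\ge 0$ and $r-f\ge 0$. For the functions $r$ in the theorem, normalized to the unit cube, both conditions can be read off. The function $r$ is a nonnegative combination of some coordinates $x_i$, and $r-f$ is a nonnegative combination of some complements $1-x_i$. Hence $r=g$ on the face where the first group of coordinates is $0$, and on the face where the second group is $1$.

The two groups share a single index $h$. A point lies on a segment joining the two faces whenever its coordinates in the first group are at most $x_h$ and those in the second are at least $x_h$. Sorting finds an $r$ for which this holds.

## 3 The convex hull of a single ReLU neuron

We use the notation of [13]. Write $[n]=\{1,\dots,n\}$. Fix $w\in\mathbb R^n$, $b\in\mathbb R$, and $L,U\in\mathbb R^n$ with $L_i<U_i$ for all $i$. Put $f(x)=w\cdot x+b$, $g(x)=\max\{0,f(x)\}$, and

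$$S=\{(x,g(x)) : x\in[L,U]\}.$$

Let $D=\{i\in[n]: w_i\neq0\}$ and $d=|D|$. Set $(\breve L_i,\breve U_i)=(L_i,U_i)$ if $w_i\ge0$, and $(\breve L_i,\breve U_i)=(U_i,L_i)$ otherwise. For $I\subseteq[n]$ define

$$\ell(I)=\sum_{i\in I}w_i\breve L_i+\sum_{i\notin I}w_i\breve U_i+b,$$

and let

$$\mathcal J=\{(I,h): I\subseteq D,\ h\in[n],\ \ell(I)\ge 0>\ell(I\cup\{h\})\}.$$

The following theorem is proved in Appendix A.

**Theorem 1** ([13, Theorem 1]). *If $\ell([n])\ge0$, then $\operatorname{Conv}(S)=S=\{(x,f(x)):x\in[L,U]\}$. If $\ell(\emptyset)<0$, then $\operatorname{Conv}(S)=S=[L,U]\times\{0\}$. In the remaining case, $\operatorname{Conv}(S)$ is the solution set of*

$$y\ge w\cdot x+b,\qquad y\ge0,\qquad L\le x\le U, \tag{1a}$$

$$y\le\sum_{i\in I}w_i(x_i-\breve L_i)+\frac{\ell(I)}{\breve U_h-\breve L_h}(x_h-\breve L_h)\qquad\forall (I,h)\in\mathcal J, \tag{1b}$$

*and*

$$d\le|\mathcal J|\le\lceil d/2\rceil\binom{d}{\lceil d/2\rceil}. \tag{2}$$

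*For every $d\in[n]$, each bound in (2) is attained by some choice of data.*

As in the proof in [13], the bounds (2) concern the third case. In the first two cases $\mathcal J$ is empty.

Our proof also identifies the strongest inequality (1b) at a given point. This recovers the sorting rule of [13], which is justified there by a knapsack reformulation and an exchange argument. The proof is in Appendix B.

**Corollary 1.** *Suppose that $\ell(\emptyset)\ge0>\ell([n])$, and let $x\in[L,U]$. Order $D$ by nondecreasing $(x_i-\breve L_i)/(\breve U_i-\breve L_i)$. Let $I$ be the longest initial segment with $\ell(I)\ge0$, and let $h$ be the next index. Then $(I,h)$ minimizes the right-hand side of (1b) at $x$ over $\mathcal J$.*

**Connections with Anderson et al. [2, 3].** Splitting an input into an inactive part and an active part is the idea behind the disjunctive formulations [4] used in these papers. The closest precedent for our argument is a remark in [3, Section 2.3]. After establishing their lifted formulation by Fourier–Motzkin elimination, the authors note that each of its upper facets is a convex combination of two faces. We use such a pair of faces in the original variables to prove that the description is complete, so that no lifted formulation has to be established or projected.

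**Connections with stop-loss bounds.** Meilijson and Nádas [9] bound the expected positive part of a sum minus a threshold by splitting the threshold among the summands. The best such bound is attained by comonotonic summands. On the unit cube with $w\ge 0$, the right-hand side of (1b) is a bound of this kind for scaled Bernoulli variables with success probabilities $x_i$. Steps 1 and 2 of our proof can be read as a finite, deterministic form of that principle.

**Connections with Sperner theory.** The upper bound in (2) is essentially O'Neil's [10]. Our count uses Lubell's method [8], and identity (6) below is the Ahlswede–Zhang identity [1] for the family $\{D\setminus I: I\subseteq D,\ \ell(I)\ge0\}$. We prove the identity where it is needed. The extremal examples are those of [13].

## A Proof of Theorem 1

One observation serves both the hull description and the count. Adding an index $h\notin I$ to $I$ lowers $\ell(I)$ by $|w_h|(U_h-L_h)$. In particular, $\ell(D)=\ell([n])$, and every $(I,h)\in\mathcal J$ has $h\in D\setminus I$. Say that an ordering of $D$ *selects* $(I,h)\in\mathcal J$ if $I$ is the set of indices that precede $h$.

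**Lemma 1.** *If $\ell(\emptyset)\ge0>\ell([n])$, then every ordering of $D$ selects exactly one pair in $\mathcal J$.*

*Proof.* Along the initial segments of the ordering, $\ell$ decreases from $\ell(\emptyset)\ge0$ to $\ell(D)<0$. It therefore passes from nonnegative to negative exactly once. ∎

### A.1 An illustrative example

**Example 1.** Take $f(x)=x_1+2x_2+x_3-2$ on $[0,1]^3$, and consider the point $x^*=(\frac14,\frac12,\frac34)$. Its coordinates are already sorted. Since $\ell(\{1\})=1$ and $\ell(\{1,2\})=-1$, this order selects $(\{1\},2)$. The corresponding inequality is $y\le r(x)$, where

$$r(x)=x_1+x_2,\qquad r(x)-f(x)=(1-x_2)+(1-x_3).$$

Thus $r\ge g$ on the cube, with equality on the edges $x_1=x_2=0$ and $x_2=x_3=1$. The point $x^*$ is the midpoint of $(0,0,\frac12)$ and $(\frac12,1,1)$, which lie on these two edges. Hence $(x^*,r(x^*))$ is the midpoint of two points of $S$.

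### A.2 A proof using two faces

*Proof of Theorem 1.* The minimum and maximum of $f$ on $[L,U]$ are $\ell([n])$ and $\ell(\emptyset)$. So $g=f$ on the box in the first case, and $g=0$ in the second. In both, $S$ is convex and has the stated form.

Now assume $\ell(\emptyset)\ge0>\ell([n])$. The substitution $x_i=\breve L_i+(\breve U_i-\breve L_i)x_i'$ is an affine bijection from $[0,1]^n$ to $[L,U]$. It gives $f$ the weights $w_i'=|w_i|(U_i-L_i)$, preserves $D$, $\ell$ and $\mathcal J$, and turns the right-hand side of (1b) into $\sum_{i\in I}w_i'x_i'+\ell(I)x_h'$. We may therefore assume that $[L,U]=[0,1]^n$ and $w\ge0$, so that $\ell(I)=b+\sum_{i\notin I}w_i$.

**Step 1: The inequalities are valid.** Fix $(I,h)\in\mathcal J$, put $K=D\setminus(I\cup\{h\})$, and let $r(x)$ be the right-hand side of (1b). Then

$$r(x)=\sum_{i\in I}w_ix_i+\ell(I)\,x_h, \tag{3}$$

$$r(x)-f(x)=\sum_{i\in K}w_i(1-x_i)-\ell(I\cup\{h\})\,(1-x_h). \tag{4}$$

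Indeed, both sides of (4) vanish at $(1,\dots,1)$, and they have the same linear part because $\ell(I)-w_h=\ell(I\cup\{h\})$.

Since $\ell(I)\ge0>\ell(I\cup\{h\})$, both (3) and (4) are nonnegative on the cube, so $r\ge g$ there. Thus (1a) and (1b) hold on $S$, and hence on $\operatorname{Conv}(S)$.

**Step 2: The inequalities suffice.** Let $(x,y)$ satisfy (1a) and (1b). Order $D$ by nondecreasing $x_i$, breaking ties arbitrarily. Let $(I,h)$ be the selected pair, with $K$ and $r$ as in Step 1, and put $t=x_h$. Consider the faces

$$F_0=\{p\in[0,1]^n: p_i=0\ \ \forall i\in I\cup\{h\}\},\qquad F_1=\{q\in[0,1]^n: q_i=1\ \ \forall i\in K\cup\{h\}\}.$$

We have $r=0$ on $F_0$ by (3), and $r=f$ on $F_1$ by (4). As $r\ge g=\max\{0,f\}$, it follows that $r=g$ on both faces.

The set $(1-t)F_0+tF_1$ is the box whose $i$-th side is

$$[0,t]\ \text{ for } i\in I,\qquad \{t\}\ \text{ for } i=h,\qquad [t,1]\ \text{ for } i\in K,\qquad [0,1]\ \text{ for } i\notin D.$$

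By the choice of ordering, this box contains $x$. Write $x=(1-t)p+tq$ with $p\in F_0$ and $q\in F_1$. Because $r$ is affine,

$$(x,r(x))=(1-t)\,(p,g(p))+t\,(q,g(q))\in\operatorname{Conv}(S). \tag{5}$$

Since also $(x,g(x))\in S$ and $g(x)\le y\le r(x)$, we conclude that $(x,y)\in\operatorname{Conv}(S)$.

**Step 3: Counting the inequalities.** A pair $(I,h)\in\mathcal J$ is selected by exactly $|I|!\,(d-1-|I|)!$ orderings of $D$. By Lemma 1, these numbers sum to $d!$. Dividing by $(d-1)!$ gives

$$\sum_{(I,h)\in\mathcal J}\binom{d-1}{|I|}^{-1}=d. \tag{6}$$

Put $m=\lceil d/2\rceil$. Each binomial coefficient in (6) lies between $1$ and the central coefficient $\binom{d-1}{m-1}$. Hence

$$d\le|\mathcal J|\le d\binom{d-1}{m-1}=m\binom dm .$$

Finally, for $1\le k\le d\le n$, take $f(x)=x_1+\dots+x_d-k$ on $[0,1]^n$. Then $\ell(I)=d-k-|I|$ for $I\subseteq D$. So we are in the third case, and $\mathcal J$ consists of the pairs with $|I|=d-k$ and $h\in D\setminus I$. There are $k\binom dk$ of them. The choices $k=1$ and $k=m$ attain the two bounds. ∎

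## B Proof of Corollary 1

*Proof.* After the normalization in Appendix A.2, $(I,h)$ is the pair chosen in Step 2. By (5), the point $(x,r(x))$ lies in $\operatorname{Conv}(S)$, so by Step 1 it satisfies every inequality in (1b). Thus no right-hand side of (1b) at $x$ is smaller than $r(x)$. ∎
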